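\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sse}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\Shrink}{\textsc{Shrink}}

\title{A Dichotomy for Approximate Recovery in Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A structured predictor combines weak evidence about individual labels with features that examine several labels at once. Globerson, Roughgarden, Sontag and Yildirim showed that for binary labels and one particular pairwise feature, an efficient algorithm attains small Hamming error on grids even though exact inference is intractable. They asked how the choice of features governs the accuracy that is possible and the algorithms that achieve it.

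We classify all finite sets of features, over any finite label set and of any arity, when nodes may carry lists of candidate labels and the features have small constant noise. If the features can express neither a Horn clause nor a parity check, then approximate recovery is possible in polynomial time on \emph{every} sparse family of instances on which it is possible at all. These families are characterized by a count of the labelings near the ground truth. For every other feature set the characterization fails and, under standard complexity assumptions, recovery can be statistically possible but computationally intractable.
\end{abstract}

\section{Introduction}

The designer of a structured prediction model has great freedom in choosing its features. A segmentation system may ask whether two pixels have the same label, a depth estimator may ask which of two pixels is closer, and an extraction system may test a logical rule on three predictions. For nearly all such choices, MAP inference is NP-hard. This says little about the quantity that matters in applications, the number of wrong labels.

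Globerson, Roughgarden, Sontag and Yildirim~\cite{GRSY} proposed studying that quantity directly. In their model a binary ground truth is observed through very noisy copies of its labels, and through slightly noisy reports of whether adjacent labels agree. \emph{Approximate recovery} means that the fraction of wrong labels tends to zero with the noise in these reports. They achieved it in polynomial time on grids and similar planar graphs. They also pointed out that there is no characterization of the feature sets and settings that permit high accuracy, or of those for which inference is easy, and they singled out non-binary labels and richer score functions as open directions.

We give such a characterization. Call a feature set \emph{lattice-like} if no gadget built from it enforces the Horn clause $x\wedge y\Rightarrow z$ or the parity check $x\oplus y\oplus z=0$ on a pair of labels. This property is decidable. Our main result is that for lattice-like features there is only one obstacle to approximate recovery: exponentially many labelings that are close to the ground truth and have nearly the same feature values. When this obstacle is absent, a polynomial-time algorithm succeeds with node observations of any fixed accuracy, however poor. No planarity, expansion, treewidth or randomness of the instance is needed. For every other feature set there are also non-local obstacles, and there is a gap between efficient and exact inference. The classification is qualitative, in that we do not determine the rate at which the error vanishes.

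The boundary differs from those for the associated optimization problems. Pairwise features on two labels are lattice-like, although MAP inference for them is NP-hard. So are comparisons between ordered labels and differences in any finite group. Horn rules fall on the hard side, although they are easy to satisfy even in the presence of noise. The feature ``same or different'' is easy with two labels and hard with three.

Our algorithm uses the node observations in only one way. It finds long chains of implications between labels and estimates where each chain turns from false to true. The main work is to show that when such chains run out, the features already determine almost every label. Otherwise, we construct a path of labelings that leaves the ground truth in small, randomly chosen steps. The existence of this path forces exponentially many labelings near the ground truth.

\section{Related Work}

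{\bf Recovery from Node and Edge Observations:}
Foster, Reichman and Sridharan~\cite{FRS} extended~\cite{GRSY} to all connected graphs when the node noise is fixed, with sharp rates for several families. Heidari, Ilyas and Rekatsinas~\cite{HIR} considered categorical labels, and Bello and Honorio~\cite{BH} considered exact recovery. These works concern the feature ``same or different.'' The approach of~\cite{FRS} is to bound the number of \emph{all} labelings that fit the features and then fit the node observations within that class. Our condition counts only labelings near the ground truth, and it covers instances on which this approach and exact MAP inference both fail (Section~\ref{s:prelim}).

{\bf Dichotomies for Constraint Satisfaction:}
With candidate lists, satisfiability was classified by Bulatov~\cite{Bulatov} and MAP inference by Kolmogorov and \v{Z}ivn\'y~\cite{KZ}. Barto and Kozik~\cite{BK} determined when almost satisfiable instances can be almost satisfied. None of these problems involves a ground truth. The absence of Horn clauses and linear equations is a known algebraic condition, proposed as the boundary for solvability in NL~\cite{LT} and studied in connection with robust satisfiability~\cite{DK}. We rely on two theorems of Kozik~\cite{Kozik}, and our Lemma~\ref{l:clean} adapts the rounding procedure of~\cite{BK}. Paths through the solutions of Boolean constraints were studied by Gopalan et al.~\cite{GKMP}.

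{\bf Optimization with Advice:}
Ghoshal, Makarychev and Makarychev~\cite{GMM} and Cohen-Addad et al.~\cite{CdGLP} use noisy node labels to approximate the objective of Max-Cut and related problems. The observation that weak advice can be guessed at a small exponential cost, which we use in Section~\ref{s:hard}, underlies the lower bounds of~\cite{GMM}.

{\bf Planted Models:}
Gaps between statistics and computation have been studied for general constraints on random hypergraphs (e.g.,~\cite{LMR}). Here both the hypergraph and the ground truth are arbitrary.

\section{Preliminaries}\label{s:prelim}

Fix a set $D$ of $k\ge2$ labels and a finite set $\Phi$ of \emph{feature functions}, each mapping tuples of at most $r$ labels to a finite alphabet. An \emph{instance} $G=(V,E)$ has $m\ge1$ \emph{features} $e\in E$, each of which applies a function from $\Phi$ to a tuple of (not necessarily distinct) nodes. Each node $v$ has a nonempty list $L_v\sse D$, and a \emph{labeling} picks a label from every list. A set $V_0\sse V$ of $N$ nodes are \emph{outputs}, and any other nodes are latent. The \emph{pattern} of a labeling is its restriction to $V_0$. Hamming distance and Hamming error always refer to patterns.

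{\bf The Generative Model:}
Let $Y$ be the ground truth labeling. The algorithm knows $G$ and receives a report of the value of each feature on $Y$. Each feature is independently \emph{bad} with probability $p$. Good features are reported correctly, and the reports of bad ones are chosen by an adversary who knows $G$ and $Y$. After that, each output $v$ independently produces an observation $X_v$, which is $Y_v$ with probability $\beta$ and a uniformly random element of $D$ otherwise. The model of~\cite{GRSY} has two labels, full lists, no latent nodes, the single feature function $Y_uY_v$, and node noise $(1-\beta)/2$.

{\bf Approximate Recovery:}
For general features some ground truths are much easier than others, so we consider families $\G$ of pairs $(G,Y)$. A family is \emph{sparse} if $m=O(N)$. An algorithm should get no credit for having $Y$ built into it. As in local minimax theory, we therefore ask it to succeed on a neighborhood of $Y$. Let $\Nb_Y(\delta,\rho)$ be the set of labelings that differ from $Y$ in the values of at most $\delta m$ features and in the labels of at most $\rho N$ outputs.

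\begin{definition}[Approximate Recovery]\label{d:ar}
\emph{Approximate recovery is possible} for $\G$ if there is $\rho>0$ such that for every $\beta\in(0,1)$ there is a function $f$ with $\lim_{p\downarrow0}f(p)=0$ and the following property. For every $p>0$, some algorithm has expected error at most $f(p)N$ for every $(G,Y)\in\G$ with $N$ sufficiently large and every ground truth in $\Nb_Y(p,\rho)$. It is \emph{efficiently possible} if each of these algorithms can be taken to run in randomized polynomial time.
\end{definition}

If $\G$ contains all labelings of its instances, this is the worst-case error of~\cite{GRSY}. As in~\cite{FRS}, the function $f$ may depend on the node noise.

\begin{definition}[Thin Family]\label{d:thin}
$\G$ is \emph{thin} if there is $\rho>0$ such that for every $\eta>0$ there is $\delta>0$ for which $\Nb_Y(\delta,\rho)$ contains at most $e^{\eta N}$ patterns, for every $(G,Y)\in\G$ with $N$ sufficiently large.
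\end{definition}

{\bf An Example:}
Join $N/2$ binary ``hub'' nodes by a bounded-degree expander with ``same or different'' features. Give each hub a satellite node, and a feature reporting whether the satellite's label is at most the hub's. Let $Y$ be all zeros. Expansion makes this family thin. Yet the $2^{N/2}$ labelings with all hubs equal to 1 have exactly the feature values of $Y$. For $\beta<1/3$, with high probability one of them fits the node observations better than $Y$ does. Exact MAP inference then has error at least $N/2$, even at $p=0$.

{\bf Lattice-Like Features:}
We say that $\Phi$ \emph{expresses} a relation $R$ if there are an instance (a \emph{gadget}) and prescribed values for its features such that $R$ is the projection, onto some distinct nodes, of the labelings with those values.

\begin{definition}
$\Phi$ is \emph{lattice-like} if, for every way of naming two distinct labels 0 and 1, it expresses neither $\{(x,y,z)\in\{0,1\}^3: x\wedge y\Rightarrow z\}$ nor $\{(x,y,z)\in\{0,1\}^3:x\oplus y\oplus z=0\}$.
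\end{definition}

\begin{theorem}[Dichotomy]\label{t:main}
If $\Phi$ is lattice-like, the following are equivalent for every sparse family $\G$:
\begin{itemize}
\item[(i)] $\G$ is thin;
\item[(ii)] approximate recovery is possible for $\G$;
\item[(iii)] approximate recovery is efficiently possible for $\G$.
\end{itemize}
If $\Phi$ is not lattice-like, then (i) does not imply (ii). Assuming the randomized exponential time hypothesis and the hardness of sparse noisy parity, (ii) does not imply (iii) either.
\end{theorem}

The theorem follows from Theorems~\ref{t:ub}, \ref{t:lb} and~\ref{t:hard}. To apply it, we use an algebraic test. An operation on $D$ \emph{preserves} a relation if applying it coordinatewise to tuples of the relation gives a tuple of the relation. Let $\C$ be the set of operations that preserve every level set of every function in $\Phi$ and always return one of their arguments. This set is closed under composition. The next lemma follows from standard arguments, given in Appendix~\ref{a:alg}.

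\begin{lemma}\label{l:alg}
$\Phi$ is lattice-like if and only if for all labels $a\ne b$ there is $g\in\C$ with
\begin{equation}\label{eq:g}
g(a,b,b)=b,\qquad g(a,a,b)=g(a,b,a)=a.
\end{equation}
In this case $\C$ contains a binary operation $x\cdot y$ and an operation $M$ with the following properties, where $a\to b$ means that $a\ne b$ and $a\cdot b=b$.
\begin{itemize}
\item[(a)] If $a\to b$ then $b\cdot a=b$. If $a\ne b$ and neither $a\to b$ nor $b\to a$, then some member of $\C$ acts as the ternary majority on $\{a,b\}$.
\item[(b)] Unless $a\to b$, we have $M(a,\dots,a,b,a,\dots,a)=a$ for every position of $b$.
\end{itemize}
\end{lemma}

We call $a$ a \emph{sink} of $A\sse D$ if $a\in A$ and no $b\in A$ has $a\to b$.

A majority operation satisfies~\eqref{eq:g}. This covers all pairwise features on two labels. It covers monotone functions of $Y_u-Y_v$ on integer labels, such as comparisons and truncated signed differences (use the median). It also covers differences $Y_u^{-1}Y_v$ in a finite group (return $y$ if $y=z$, and $x$ otherwise). Pooled tests, which report the OR of a bounded number of bits, are lattice-like by way of $x\vee(y\wedge z)$ and $y\vee z$. By contrast, on three labels only projections preserve disequality and fix constant tuples. Hence ``same or different'' with $k\ge3$ expresses both forbidden relations.

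\section{Recovery with Lattice-Like Features}\label{s:alg}

Until Section~\ref{ss:lb}, $\Phi$ is lattice-like.

\subsection{Consistent Systems}

A \emph{system} $J$ consists of nodes with nonempty \emph{domains} $A_v\sse D$, together with constraints. A constraint is a relation on the domains of a set of nodes that is preserved by $\C$. A feature with a prescribed value, restricted to any domains, is such a constraint. A \emph{step} is a constraint with an ordered pair $(u,v)$ of its nodes. It maps $B\sse A_u$ to its \emph{image}, the set of $v$-coordinates of the tuples whose $u$-coordinate is in $B$.

We call $J$ \emph{consistent} ($pq$-consistent in~\cite{Kozik,Brady}) if two conditions hold. First, every constraint projects onto the whole domain of each of its nodes. Second, for any two (possibly empty) sequences of steps $P,Q$ from a node $v$ to itself, there is $j\ge0$ such that each $a\in A_v$ lies in the image of $\{a\}$ under $(PQ)^jP$.

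A \emph{polymorphism} of $J$ is a family $t$ of operations $t_v:A_v^n\to A_v$ that, applied coordinatewise, preserves every constraint. It is \emph{idempotent} if $t_v(x,\dots,x)=x$ always. A nonempty set $B\sse A_v$ is \emph{$t$-absorbing} if $t_v$ returns an element of $B$ whenever at most one argument is outside $B$. A \emph{retraction} is a unary polymorphism $\phi$ with $\phi\circ\phi=\phi$, and the corresponding \emph{retract} is $J$ restricted to the domains $\phi_v(A_v)$. Deleting constraints preserves consistency. So does passing to a retract, as one sees by applying $\phi$ to the witnessing tuples.

A \emph{tree of $J$} is a finite system whose nodes and constraints are copies of those of $J$, respecting incidence, and whose node--constraint incidence graph is a tree. If $J$ is consistent, any value at any one node of a tree extends to a solution of that tree. We use Kozik's results in the following form.

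\begin{theorem}[Kozik~\cite{Kozik}]\label{t:kozik}
Let $J$ be consistent, let $t$ be an idempotent polymorphism of $J$, and let $B_v\sse A_v$ be $t$-absorbing for every $v$. If every tree of $J$ has a solution with values in the sets $B_v$, then so does $J$. In particular, every consistent system has a solution.
\end{theorem}

This combines two statements, for which we also refer to~\cite[Sections 3.9 and 3.13]{Brady}. The condition on trees says that arc consistency reduces the $B_v$ to nonempty sets, which are again absorbing. The first statement is that an arc-consistent absorbing reduction of a $pq$-consistent instance can be reduced further to one with absorption-free domains, which is again $pq$-consistent. We apply it to the algebras $(A_v,t_v)$. The second is that $pq$-consistent instances over algebras of bounded width have solutions. We apply it to $(D,\C)$. Every subset of $D$ is a subalgebra, and every pair carries a semilattice or majority operation by Lemma~\ref{l:alg}(a), so this algebra has bounded width~\cite{Bulatov}. For the same reason a solution can be found in polynomial time.

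\subsection{The Algorithm}

The algorithm keeps a \emph{working list} $K_v\sse L_v$ for each output, which is \emph{wrong} if $Y_v\notin K_v$. It shrinks these lists in a bounded number of rounds.

{\bf Splitting the Observations:}
Each round needs fresh node observations. For every $s$ there is $\beta'>0$ such that $X_v$ can be converted into $s$ observations with parameter $\beta'$ that are independent given $Y_v$. Indeed, let $W$ be the invertible $k\times k$ transition matrix from $Y_v$ to $X_v$, and let $W'$ be the $k\times k^s$ matrix of the desired channel. The rows of $W^{-1}W'$ sum to 1, and its entries tend to $k^{-s}$ as $\beta'\to0$. So for small $\beta'$ it is a transition matrix, and we apply it to $X_v$.

{\bf Cleaning:}
Each round begins by forming a consistent system $J$ with domains $A_v\sse L_v$, whose constraints are some of the features with their reported values. A feature is \emph{sound} if it is a constraint of $J$ and $Y$ satisfies that constraint. In particular its report is correct, and $Y_v\in A_v$ at its nodes. An output is \emph{sound} if $Y_v\in A_v\sse K_v$. The following lemma is proved in Appendix~\ref{a:clean}.

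\begin{lemma}\label{l:clean}
For every $\lambda>0$ there are $\xi>0$ and a randomized polynomial-time procedure with the following guarantee. If at most $\xi m$ features are bad and at most $\xi N$ working lists are wrong, it returns a consistent system in which, with probability at least $1-\lambda$, all but $\lambda m$ features and all but $\lambda N$ outputs are sound.
\end{lemma}

{\bf Packing Chains:}
A \emph{fact} of $J$ is a pair $(v,B)$ with $\emptyset\ne B\subsetneq A_v$. It is \emph{true} if $Y_v\in B$. The \emph{implication graph} has an arc from $(u,B)$ to $(v,B')$, labeled by the feature $e$, whenever the image of $B$ under the step from $u$ to $v$ along $e$ is contained in $B'$. A \emph{chain} is a walk in this graph on which $\ell$ facts, at $\ell$ distinct outputs, are marked. Given $\ell\ge2$ and $C\ge1$, consider the following linear program in weights $\omega_P\ge0$ on chains:
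\begin{equation}\label{eq:lp}
\max\ \ell\sum_P\omega_P\quad\text{s.t.}\quad
\sum_{P\text{ marks }v}\omega_P\le1\ \ (v\in V_0),\qquad
\sum_P n_e(P)\,\omega_P\le \frac{CN}{m}\ \ (e\in E).
\end{equation}
Here $n_e(P)$ counts the arcs of $P$ labeled $e$. For fixed $\ell$ the program can be solved in polynomial time, since its dual can be separated by enumerating the marked facts and computing shortest paths.

If all features on a chain are sound, its marked facts $(v_1,B_1),\dots,(v_\ell,B_\ell)$ consist of false ones followed by true ones. From observations $X'$ with parameter $\beta'$ we compute
\begin{equation}\label{eq:est}
\frac1{\beta'}\sum_{i=1}^{\ell}\Big(1_{X'_{v_i}\in B_i}-(1-\beta')\frac{|B_i|}{k}\Big),
\end{equation}
round it to the nearest $j\in\{0,\dots,\ell\}$, and predict that exactly the last $j$ marked facts are true. The quantity~\eqref{eq:est} is an unbiased estimate of the number of true ones, with variance at most $\ell/\beta'^2$. The expected number of wrong predictions is thus at most $2\sqrt{\ell}/\beta'$.

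\begin{algorithm}
\caption{$\Shrink(K)$, with parameters $s$, $\eps$ and $(\lambda_i,\ell_i,C_i)_{i\le s}$}
\begin{algorithmic}
\STATE Split the node observations into $s$ copies.
\FOR{$i=1,\dots,s$}
\STATE Compute a system $J$ by Lemma~\ref{l:clean} with $\lambda_i$, and solve~\eqref{eq:lp} with $\ell_i$ and $C_i$.
\STATE If the value is less than $\eps N$, return $J$.
\STATE Predict the marked facts of each chain of positive weight from the $i$th copy.
\STATE Each output independently picks at most one chain $P$ that marks it, with probabilities $\omega_P$.
\FOR{each output $v$ with $A_v\sse K_v$ that picked a chain, with marked fact $(v,B)$}
\STATE $K_v\leftarrow B$ if the fact is predicted true, and $K_v\leftarrow A_v\sm B$ otherwise.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The full algorithm has two stages, each with its own copy of the node observations. The first runs \Shrink{} from the lists $L_v$. The second resets each $K_v$ to the set of sinks of the domain that was returned (or to any single label of $L_v$ if there is no sink). It runs \Shrink{} again and outputs an arbitrary solution of the resulting system. If any step fails, the output is arbitrary.

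\subsection{An Upper Bound on the Error}

\begin{theorem}\label{t:ub}
If $\Phi$ is lattice-like and $\G$ is thin, then approximate recovery is efficiently possible for $\G$.
\end{theorem}

Fix $\rho\le1$ as in Definition~\ref{d:thin}, and a pair $(G,Y)\in\G$ with $N$ large. For now the ground truth is $Y$ itself. Let $n$ be twice the arity of $M$.

{\bf When the Chains Run Out:}
Call a system \emph{$(\eps,\ell,C)$-saturated} if there are a set $Z$ of at most $2\eps N$ outputs and lengths $z_e\ge0$ with $\sum_ez_e\le m/C$ such that
\begin{equation}\label{eq:sat}
\text{every walk that visits $\ell$ distinct outputs outside $Z$ has length at least $\ell/2$.}
\end{equation}
Here walks are in the implication graph, and an arc labeled $e$ has length $z_e$.

\begin{lemma}\label{l:sat}
If the value of~\eqref{eq:lp} is less than $\eps N$, where $\eps\le1$, then $J$ is $(\eps,\ell,C)$-saturated. Saturation is preserved by deleting constraints and by passing to retracts.
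\end{lemma}

\begin{proof}
Duality gives $y_v,z_e\ge0$ with $\sum_vy_v+(CN/m)\sum_ez_e<\eps N$ such that, for each chain, its length plus the sum of $y_v$ over its marked outputs is at least $\ell$. Take $Z=\{v:y_v\ge1/2\}$. Deleting constraints only removes walks. A walk in a retract by $\phi$ lifts to a walk in $J$ with the same nodes and features, by replacing each fact $(v,B)$ with $(v,\phi_v^{-1}(B))$.
\end{proof}

One cannot simply discard the nodes of $Z$. They may be far more numerous than the changes that thinness tolerates, and implications pass through them. The next lemma, which is the core of the analysis, keeps them in the system and lets their labels move freely.

\begin{lemma}[Sweeping Lemma]\label{l:sweep}
For all $0<\eps\le\rho/12$ and $\ell\ge2$ there are $\delta>0$ and $C\ge1$ such that the following holds for large $N$. Let $J$ be a consistent $(\eps,\ell,C)$-saturated system with $A_v\sse L_v$, whose constraints are at least $(1-\delta/2)m$ of the features with their values on $Y$. Let $a,b$ be solutions of $J$, let $t$ be an idempotent polymorphism of arity at most $n$, and let $S,T\sse V_0$. Suppose that
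\begin{itemize}
\item $|S|\ge(1-\rho/4)N$, and for $v\in S$ we have $a_v=Y_v$ and $\{a_v\}$ is $t$-absorbing;
\item for $v\in T$ the set $\{b_v\}$ is $t$-absorbing.
\end{itemize}
Then $a$ and $b$ differ on at most $3\eps N$ nodes of $S\cap T$.
\end{lemma}

\begin{proof}
Put
\[
d=\ell2^k,\qquad \pi=\lceil 8d/\rho\rceil,\qquad \Lambda_0=(d+1)\pi,\qquad \Lambda=n\Lambda_0,\qquad \eta=\frac{\eps}{3d^2\Lambda}.
\]
Let $\delta\le1$ correspond to $\eta$ in Definition~\ref{d:thin}, and let $C=4(\Lambda+1)^2r^24^k/\delta$. Take $Z$ and $z$ as in~\eqref{eq:sat}, and write $V_1=V_0\sm Z$.

\emph{Step 1: a random schedule.}
For $v\in V_1$, let $H(v)$ consist of $v$ and all $u\in V_1$ such that some closed walk of length less than $1/2$ visits both $u$ and $v$. This relation is symmetric. The closed walks of length less than $1/2$ through one fact visit fewer than $\ell$ nodes of $V_1$ in total, since otherwise we could concatenate at most $\ell$ of them and contradict~\eqref{eq:sat}. Hence $|H(v)|\le d$.

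Give each $v\in V_1$ an independent uniform residue modulo $\pi$. Let $F_j$ be the union of the sets $H(v)$ over the nodes $v$ with residue $j\bmod\pi$. We claim that with high probability, for all $j$:
\begin{itemize}
\item[(A)] $|F_j|\le\rho N/4$;
\item[(B)] any two labelings in $\Nb_Y(\delta,\rho)$ that agree on $V_1\sm F_j$ differ on at most $3d^2\eta N$ nodes of $V_1$.
\end{itemize}
Property (A) holds once each residue is used at most $2N/\pi$ times. For (B), note that any $\Delta\sse V_1$ contains at least $|\Delta|/d^2$ nodes with disjoint sets $H(u)$. These lie in $F_j$ independently, each with probability at most $d/\pi\le1/e$. So $\Pr[\Delta\sse F_j]\le e^{-|\Delta|/d^2}$, and a union bound over residues and pairs of patterns bounds the failure probability by $\pi e^{2\eta N}e^{-3\eta N}$. Fix a schedule with both properties.

\emph{Step 2: walks across many layers are long.}
Take copies of $J$, called \emph{layers} $0,\dots,\Lambda$. For each $j\ge1$ and $v\in V_1\sm F_j$, add an equality constraint between the copies of $v$ in layers $j-1$ and $j$. Correspondingly, take a copy of the implication graph for each layer, and for each equality constraint join identical facts at its two nodes by arcs of length 0 in both directions.

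We claim that a walk whose ends are at least $\Lambda_0$ layers apart has length at least $1/2$. Such a walk enters $d+1$ layers, other than its initial one, whose indices are multiples of $\pi$. It first enters each of them at a fact on a node of $V_1$. Suppose its length is less than $1/2$. By~\eqref{eq:sat} its projection to $J$ visits at most $d$ facts on such nodes. So two of these entries occur at the same fact, say on the node $v$. The part of the walk between them projects to a closed walk of length less than $1/2$, so it changes layers only at nodes of $H(v)$. It also crosses $\pi$ consecutive boundaries between layers. But at one of these boundaries $H(v)\sse F_j$, and no node of $H(v)$ has an equality constraint there. This is a contradiction.

\emph{Step 3: cutting the long walks.}
Choose $\theta\in(0,1/2)$ uniformly. For each layer $i$, measure directed distances from the set of facts in that layer. Delete the feature $e$ from all layers if, for some $i$, an arc labeled $e$ leads from distance at most $\theta$ to distance more than $\theta$. For a given $i$ and a given arc, this has probability at most $2z_e$. There are at most $(\Lambda+1)r^24^k$ arcs labeled $e$, so the expected number of deleted features is at most $2(\Lambda+1)^2r^24^km/C=\delta m/2$. Fix $\theta$ attaining this bound, and let $\hat J$ be the remaining layered system. By Step 2, no remaining walk has ends $\Lambda_0$ or more layers apart. The system $\hat J$ is consistent, because its sequences of steps project to those of $J$, with equality steps acting as the identity. Also, $t$ acts on each layer and is a polymorphism of $\hat J$.

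\emph{Step 4: joining $a$ to $b$.}
Pin each $v\in S$ to $a_v$ in layer 0, and each $v\in T$ to $b_v$ in layer $\Lambda$. We show that $\hat J$ has a solution satisfying all pins. If not, Theorem~\ref{t:kozik} gives a tree of $\hat J$ whose pins cannot all be satisfied. Keep an inclusion-minimal unsatisfiable set of pinned nodes of this tree. This set has fewer than $n$ elements, by the argument of Baker and Pixley~\cite{BP}: otherwise we could apply $t$ to solutions that each violate a different single pin, and satisfy them all. It contains pins from both end layers, since repeating $a$ or $b$ in every layer solves $\hat J$.

Root the tree at a pin from layer $\Lambda$. For a node $u$, let $B_u$ be the set of values it takes in solutions of its subtree that satisfy the pins there. Consider the path from a pin in layer 0 up to the root. At each non-root node of this path, minimality shows that $B_u$ is nonempty. It also shows that $B_u$ is not the whole domain, as otherwise the pins in the subtree would be redundant. So $(u,B_u)$ is a fact.

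Let $u$ and $u'$ be consecutive nodes of the path whose subtrees contain the same pins. Branches without pins impose no restriction, so $B_{u'}$ is the image of $B_u$, and this step is an arc. The number of pins in the subtree increases at no more than $n-1$ steps, including the last. Hence the path consists of at most $n-1$ walks, each followed by one further step. By Step 3 its ends are at most $(n-1)\Lambda_0<\Lambda$ layers apart, a contradiction.

\emph{Step 5: the labelings barely move.}
Let $y^0,\dots,y^\Lambda$ be the layers of the solution from Step 4. Each differs from $Y$ in at most $\delta m$ feature values, and $y^0$ is within distance $\rho N/4$ of $Y$. We show by induction that $y^j$ differs from $y^0$ on at most $3d^2\eta Nj\le\eps N$ nodes of $V_1$. Suppose this holds for $j-1$. The labelings $y^{j-1}$ and $y^j$ agree on $V_1\sm F_j$, so by (A) both are within distance
\[
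\rho N/4+|Z|+\eps N+|F_j|\le\rho N
\]
of $Y$. Both therefore lie in $\Nb_Y(\delta,\rho)$, and (B) completes the induction. Thus $y^0$ and $y^\Lambda$ differ on at most $|Z|+\eps N\le3\eps N$ outputs. They equal $a$ on $S$ and $b$ on $T$, respectively.
\end{proof}

{\bf The Ground Truth Consists Mostly of Sinks:}
By Lemma~\ref{l:alg}(b), every sink of a domain forms an $M$-absorbing singleton. To apply the Sweeping Lemma to $Y$, we want most of its labels to be sinks. We prove this by another application of the same lemma, for which we first need a way to produce new solutions.

\begin{lemma}\label{l:push}
Let $a$ be a solution of a consistent system. There is a solution $b$ with $b_v=a_v$ wherever $a_v$ is a sink of $A_v$, and $a_v\to b_v$ everywhere else.
\end{lemma}

\begin{proof}
Pass to the retract given by $x\mapsto a_v\cdot x$. Its domain at $v$ consists of $a_v$ and the labels $x\in A_v$ with $a_v\to x$. Let $B_v$ be the set of these labels $x$, or $\{a_v\}$ if there are none. By Lemma~\ref{l:alg}(a), $B_v$ is absorbing for the operation $x\cdot y$. In any tree, choose for each node a solution that puts that node in its set $B_v$. The product of these solutions does so for all nodes at once. Now apply Theorem~\ref{t:kozik}.
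\end{proof}

For $0<\gamma\le\rho$, put $\gamma_i=\gamma(2k^2)^{-i}$ and $\eps(\gamma)=\gamma_{k^2}/7$.

\begin{lemma}\label{l:sinks}
Let $J$ be a system as in Lemma~\ref{l:sweep} with $\eps=\eps(\gamma)$, and suppose $Y$ solves it. Then $Y_v$ is a sink of $A_v$ for all but $\gamma N/4$ outputs.
\end{lemma}

\begin{proof}
An \emph{arrow} is a pair $(c,x)$ with $c\to x$. It \emph{occurs} at an output $v$ if $Y_v=c$ and $x\in A_v$. There are fewer than $k^2$ arrows. So for some $1\le i\le k^2$, each arrow is either \emph{frequent}, occurring at least $\gamma_iN$ times, or \emph{rare}, occurring fewer than $\gamma_{i+1}N$ times. Let $S$ be the set of outputs at which no rare arrow occurs. Then $|V_0\sm S|\le\gamma_iN/2\le\gamma N/4$, and it suffices to show that no arrow is frequent. Suppose otherwise.

\emph{Making $Y$ absorbing.}
For a binary $q\in\C$, let $\Pi(q)=\{(c,x):c\ne x,\ q(c,x)=x\}$. These sets are closed under intersection, since $q'(y,q(y,z))$ gives $\Pi(q)\cap\Pi(q')$. The set of all arrows is one of them. Choose $\Pi=\Pi(q)$ minimal among those that consist of arrows and contain a frequent one. Then
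\begin{equation}\label{eq:min}
\text{for every binary $q'\in\C$, the set $\Pi(q')\cap\Pi$ equals $\Pi$ or contains no frequent arrow.}
\end{equation}
Pass to the retract given by $x\mapsto q(Y_v,x)$. Its domain at $v$ consists of $Y_v$ and the labels $x\in A_v$ with $(Y_v,x)\in\Pi$. Fix a frequent arrow $(c,x)\in\Pi$, and let $T$ be the set of nodes of $S$ at which it occurs. Then $|T|\ge\gamma_iN/2>3\eps N$.

Take $g$ from~\eqref{eq:g} for the pair $(c,x)$, and set $h_v(y,z)=g(Y_v,y,z)$. This is a polymorphism of the retract, because $Y$ is a solution. Applying~\eqref{eq:min} to $g(y,z,z)$, which keeps $(c,x)$, shows that $h$ is idempotent at every node. Applying it to $g(y,y,z)$ and $g(y,z,y)$, which do not keep $(c,x)$, shows that
\begin{equation}\label{eq:h}
h_v(Y_v,y)=h_v(y,Y_v)=Y_v\quad\text{and}\quad h_v(y,z)\in\{Y_v,y,z\}\qquad(v\in S).
\end{equation}

\emph{Finding a second absorbing solution.}
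Consider the further retracts with three properties: some solution $a$ equals $Y$ on $S$; some idempotent binary polymorphism $h$ satisfies~\eqref{eq:h}; and every domain on $T$ has at least two labels. The present retract is one. Choose one with the smallest total domain size.

Call a solution $b$ \emph{remote} if $b_v\ne Y_v$ for all $v\in T$. On $T$ we have $Y_v\to y$ for every other label $y$ of the domain, so Lemma~\ref{l:push} applied to $a$ gives a remote solution. For any remote $b$, the maps $y\mapsto h_v(y,b_v)$ form a unary polymorphism that fixes $b$ and fixes $Y_v$ for $v\in S$. Some power $\phi$ of it is a retraction, and its retract has the three properties, with $\phi(a)$ and $\phi\circ h$. By minimality, each map $y\mapsto h_v(y,b_v)$ is therefore a permutation. The same holds for $y\mapsto h_v(b_v,y)$.

It follows that any two remote solutions $b,b'$ agree on $T$. Indeed, suppose $b_v\ne b'_v$ with $v\in T$. The permutation $h_v(\cdot,b_v)$ fixes $Y_v$ and $b_v$, so~\eqref{eq:h} forces $h_v(b'_v,b_v)=b'_v$. The permutation $h_v(b'_v,\cdot)$ fixes $Y_v$ and $b'_v$, which forces the same value to be $b_v$.

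Now apply Lemma~\ref{l:push} to a remote $b$. The result is again remote, since $b_v\to Y_v$ is impossible on $T$. So it equals $b$ on $T$, which means that $b_v$ is a sink for every $v\in T$. Let $t=M(h(y_1,z_1),\dots,h(y_{n/2},z_{n/2}))$. Then $\{Y_v\}$ is $t$-absorbing on $S$ by~\eqref{eq:h}, and $\{b_v\}$ is $t$-absorbing on $T$ by Lemma~\ref{l:alg}(b). The retract is consistent and saturated, so Lemma~\ref{l:sweep} gives $|T|\le3\eps N$, a contradiction.
\end{proof}

{\bf Analysis of One Stage:}
We now choose the parameters of \Shrink. Earlier rounds must be much more accurate than later ones.

\begin{lemma}\label{l:stage}
For every $0<\gamma\le\rho$ and every $\beta>0$ there are $\xi>0$ and parameters for \Shrink{} such that the following holds for large $N$. Suppose at most $\xi m$ features are bad and at most $\xi N$ of the initial lists $K_v$ are wrong. Then with probability at least $1-\gamma$, \Shrink{} returns a consistent system in which
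\begin{itemize}
\item[(a)] for all but $\gamma N$ outputs, $A_v\sse K_v$ and $Y_v$ is a sink of $A_v$;
\item[(b)] every solution $\sigma$ has at most $\gamma N$ outputs at which $\sigma_v$ is a sink of $A_v$ and $\sigma_v\ne Y_v$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eps=\eps(\gamma)$ and $s=\lceil2k/\eps\rceil+1$, and let $\beta'$ be the parameter of the $s$ copies. Put $\xi_{s+1}=1$. For $i=s,\dots,1$, let $\kappa_i=\gamma\xi_{i+1}/(20s)$ and make the following choices in order:
\begin{itemize}
\item $\ell_i\ge2$ such that $2/(\beta'\sqrt{\ell_i})\le\kappa_i$;
\item $\delta_i$ and $C_i$ from Lemma~\ref{l:sweep}, for $\eps$ and $\ell_i$;
\item $\lambda_i=\min\{\delta_i/2,\ \eps/4,\ \kappa_i/(C_i\ell_i)\}$;
\item $\xi_i\le\xi_{i+1}$ from Lemma~\ref{l:clean}, for $\lambda_i$.
\end{itemize}
Set $\xi=\xi_1$.

Suppose round $i$ starts with at most $\xi_iN$ wrong lists. Except with probability $\lambda_i$, the conclusion of Lemma~\ref{l:clean} holds. Suppose the round does not return. A list can then end up wrong for three reasons. Its output may be unsound, which happens at most $\lambda_iN$ times. It may pick a chain that uses an unsound feature; by the constraints of~\eqref{eq:lp}, the expected number of such outputs is at most $\ell_i\cdot\lambda_im\cdot C_iN/m\le\kappa_iN$. Finally, its prediction may be wrong on a chain whose features are all sound. The chains are independent of the $i$th copy and have total weight at most $N/\ell_i$, so this contributes at most $(N/\ell_i)\cdot2\sqrt{\ell_i}/\beta'\le\kappa_iN$ in expectation. By Markov's inequality, more than $\xi_{i+1}N$ lists are wrong with probability at most $3\gamma/(20s)$.

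In such a round at least $\eps N$ outputs pick a chain in expectation, and each sound one strictly shrinks its list. So with probability $1-o(1)$ the sum $\sum_v|K_v|$ drops by at least $\eps N/2$. This cannot happen $s$ times. Hence, with probability at least $1-\gamma$, some round $i$ returns a system that satisfies the conclusion of Lemma~\ref{l:clean} and, by Lemma~\ref{l:sat}, is $(\eps,\ell_i,C_i)$-saturated.

For the analysis, delete its unsound features. Each node with $Y_v\notin A_v$ is now in no constraint, and we add $Y_v$ to its domain. The new system is consistent and saturated, is solved by $Y$, and has the same domains at sound outputs. Lemma~\ref{l:sinks} gives (a), as $\gamma/4+\lambda_i\le\gamma$ and the working lists only shrink. For (b), apply Lemma~\ref{l:sweep} with $a=Y$, $b=\sigma$ and $t=M$, taking $S$ and $T$ to be the outputs at which $Y$ and $\sigma$, respectively, have sinks. The number of outputs in question is at most $(3\eps+\gamma/4+\lambda_i)N\le\gamma N$.
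\end{proof}

{\bf Combining the Stages:}
Fix $0<\gamma\le\rho$. Run the second stage with the parameters that Lemma~\ref{l:stage} gives for $\gamma$, and let $\xi$ be its tolerance. Run the first stage with the parameters for $\min\{\gamma,\xi\}$. If $p$ is small enough, then by Markov's inequality the number of bad features is within both tolerances with probability at least $1-\gamma$.

The first stage starts with no wrong lists. By part (a), the second starts with at most $\xi N$. Its lists contain no two labels with $c\to x$, so whenever $A_v\sse K_v$, every label of $A_v$ is a sink. By parts (a) and (b) for the second stage, the output has at most $2\gamma N$ errors. Including the three failure probabilities, the expected error is at most $5\gamma N$.

Finally, consider a ground truth $Y'\in\Nb_Y(p,\rho/2)$. For $p\le\delta/2$ we have $\Nb_{Y'}(\delta/2,\rho/2)\sse\Nb_Y(\delta,\rho)$. For a given $\gamma$, the proof used Definition~\ref{d:thin} for only finitely many values of $\delta$. So, after halving $\rho$ and each $\delta$ in that definition, it applies to all such $Y'$ once $p$ is small. Since $\gamma$ is arbitrary, Theorem~\ref{t:ub} follows. \qed

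\begin{remark}
The proof does not use $m=O(N)$, and it uses only the number of bad features, so these may be chosen adversarially. It also applies to any known channel for the node observations whose transition matrix is invertible, since the splitting step converts such a channel into ours.
\end{remark}

\subsection{Lower Bound}\label{ss:lb}

Thinness is necessary for every feature set, even for algorithms that are told the center $Y$ of the neighborhood.

\begin{theorem}\label{t:lb}
For every $\Phi$, a sparse family for which approximate recovery is possible is thin.
\end{theorem}

\begin{proof}
Suppose the ground truth is uniform over a set $\mathcal{Y}$ of labelings with distinct patterns and identical feature values, and all features are reported correctly. The reports then carry no information, and each node observation carries at most $\beta\ln k$. If some algorithm has expected error at most $fN$ with $f\le1/2$, Fano's inequality gives
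\begin{equation}\label{eq:fano}
\ln|\mathcal{Y}|\le N\big(\beta\ln k+\mathrm{H}(f)+f\ln k\big),
\end{equation}
where $\mathrm{H}$ is the binary entropy in nats.

Take $\rho$ from Definition~\ref{d:ar} and fix $\eta>0$. Choose $\beta$, and then $p$, so small that the right-hand side with $f=f(p)$ is at most $\eta N/2$. Since $m=O(N)$, we can also make $p$ so small that the labelings in $\Nb_Y(p,\rho)$ have at most $e^{\eta N/2}$ different vectors of feature values. By~\eqref{eq:fano}, each vector accounts for at most $e^{\eta N/2}$ patterns. So $\delta=p$ satisfies Definition~\ref{d:thin}.
\end{proof}

\section{Hardness for All Other Features}\label{s:hard}

We use two standard assumptions. The \emph{randomized exponential time hypothesis} (ETH) says that for some $c_0>0$, no randomized algorithm solves 3-SAT on $n$ variables in time $2^{c_0n}$. By isolation and sparsification~\cite{CIKP,IPZ}, the same then holds, with a smaller constant, for finding the solution of a uniquely satisfiable formula with $O(n)$ clauses. The \emph{sparse noisy parity assumption} (cf.~\cite{Alekhnovich,ABW}) concerns a random binary matrix $A$ with $n$ columns and $\lceil n\ln n\rceil$ rows, each row having three ones. It says that for every constant $\nu\in(0,1/2)$, no polynomial-time algorithm distinguishes $(A,Ax+\zeta)$ from $(A,u)$ with constant advantage. Here $x$ and $u$ are uniform, and the bits of $\zeta$ are independent with mean $\nu$.

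An arbitrary family could be hard merely because its ground truths are chosen in an uncomputable way. To exclude this, we give families that become easy with an oracle for exact inference.

\begin{theorem}\label{t:hard}
Suppose $\Phi$ is not lattice-like.
\begin{itemize}
\item[(a)] There is a sparse thin family for which approximate recovery is not possible.
\item[(b)] Assume ETH if $\Phi$ expresses the Horn clause, and the sparse noisy parity assumption otherwise. There are a sparse family and constants $\beta,c>0$ such that approximate recovery is possible in polynomial time with an NP oracle, but no randomized polynomial-time algorithm has expected error at most $cN$ on all large members. This holds even if every feature is reported correctly.
\end{itemize}
\end{theorem}

Let $\{0,1\}$ be a pair on which $\Phi$ expresses one of the two relations. To \emph{impose} that relation on three nodes with lists contained in $\{0,1\}$, we add a copy of its gadget with new latent nodes. Our ground truths always label these nodes so that the features take their prescribed values. By chaining gadgets and using singleton lists, we can impose any Horn clause, or respectively any homogeneous parity check, of bounded size.

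{\bf Isolated Labelings:}
Expander codes~\cite{SS,CRVW} provide $\alpha>0$ and, for each large $n$, an explicit binary linear code of length $n'=O(n)$ and dimension at least $n$ with the following properties. It has $O(n)$ checks of bounded size. Every set $U$ of at most $\alpha n'$ positions meets at least $|U|$ checks in exactly one position. Any $\alpha n'$ errors can be corrected in polynomial time.

If $\Phi$ expresses the Horn clause, create outputs $v_{i,0}$ and $v_{i,1}$ for each position $i$. A codeword $w$ is represented by giving $v_{i,b}$ the label 1 exactly when $w_i=b$. For each check and each position $i$ in it, impose $\neg(v_{i,0}\wedge v_{i,1})$. Also, for each assignment $(b_j)$ to the other positions of the check, impose
\[
\bigwedge_j v_{j,b_j}\Rightarrow v_{i,b},\qquad\text{where } b=\bigoplus_jb_j.
\]
If $\Phi$ expresses only the parity check, use one output per position and impose the checks directly.

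Let $Y$ represent a codeword and let $Y'\in\Nb_Y(\delta,\alpha/2)$. The set $U$ of positions at which they differ has size at most $\alpha n'$. For each check that meets $U$ exactly once, $Y'$ violates one of the relations imposed for that check, and so changes the value of a feature in its gadgets. Hence
\begin{equation}\label{eq:iso}
|U|\le\delta m.
\end{equation}
The family of all represented codewords is therefore thin. On the other hand, its $2^{\Omega(N)}$ patterns on a given instance have identical feature values, so~\eqref{eq:fano} rules out approximate recovery for small $\beta$. This proves part (a).

{\bf Horn Clauses:}
Let $\psi$ be a uniquely satisfiable 3-CNF formula with $n$ variables and $O(n)$ clauses. Identify its variables with $n$ information positions of the code. To the instance above add, for each clause, the Horn clause forbidding its three falsifying outputs from all being 1. Let $Y$ represent the codeword that encodes the solution of $\psi$, with any further information positions set to 0. These pairs form the family. With an NP oracle we can read off $\psi$, solve it, and output the pattern of $Y$. By~\eqref{eq:iso}, this has error at most $2pm$ on all of $\Nb_Y(p,\alpha/2)$.

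Suppose a polynomial-time algorithm has expected error at most $\alpha N/4$. With probability at least $1/2$ it errs on at most $\alpha n'$ positions, and decoding its output then solves $\psi$. We know the instance and the feature values, so only the node observations are missing. Replace them by uniformly random labels. The likelihood ratio of the true observations has second moment $(1+(k-1)\beta^2)^N$ under the uniform distribution. By the Cauchy--Schwarz inequality, we still succeed with probability at least $\frac14e^{-k\beta^2N}$. Repeating and checking the answers solves $\psi$ in time $e^{O(\beta^2n)}\mathrm{poly}(n)$. For small $\beta$ this contradicts ETH.

{\bf Parity Checks:}
Given a matrix $A$ as in the assumption, create a latent node for each column and an output for each of its $N$ rows, all with list $\{0,1\}$. Impose that each output is the sum of the three nodes in its row. The family consists of all such instances with the ground truths that satisfy these relations, whose patterns are the vectors $Ax$.

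The pattern of any $Y'\in\Nb_Y(p,1)$ is within distance $pm$ of some $Ax'$. The expected number of agreements between a vector $Ax$ and the node observations is a constant minus $\beta$ times its distance from $Y'$. By Hoeffding's inequality, with high probability all $2^n$ of these counts are within $O(\sqrt{nN})=o(N)$ of their means. So maximizing the agreement, which an NP oracle can do, has expected error at most $pm+o(N)$.

For hardness, fix any $\beta\in(0,1)$. Choose $\nu\le1/10$ so small that $\theta=\beta/(1-2\nu)$ satisfies $\theta<1$ and $\theta\nu\le(1-\beta)/k$. Given $(A,w)$, set $X_v=w_v$ with probability $\theta$. Otherwise \emph{withhold} $w_v$ and draw $X_v$ independently of it, assigning the remaining probability as follows: $(1-\beta)/k-\theta\nu$ to each of 0 and 1, and $(1-\beta)/k$ to each other label. If $w=Ax+\zeta$, these are exactly the node observations for the pattern $Ax$. An algorithm with expected error at most $(1-\theta)N/100$ then disagrees with fewer than a third of the withheld bits, with probability at least $9/10-o(1)$. If $w$ is uniform, the withheld bits are independent of the output, and this has probability $o(1)$. This contradicts the assumption and completes the proof of Theorem~\ref{t:hard}. \qed

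\section{Discussion}

For approximate recovery with candidate lists, Horn clauses and parity checks are the only sources of a gap between statistics and computation. Without them, an instance that is locally identifiable is also efficiently recoverable, whatever its graph and however hard its MAP problem. This gives the designer of a model a finite test, condition~\eqref{eq:g}, for whether the features can create such a gap.

Several questions remain. Our parameters depend on the relation between $\eta$ and $\delta$ in Definition~\ref{d:thin}, and the resulting function $f$ is far from the rate $p^2$ known for grids~\cite{GRSY}. We do not know whether efficient algorithms can match the optimal rate for all lattice-like features. Our hard instances use candidate lists and latent nodes, and forbidding these could enlarge the easy side. Finally, for features on the hard side, such as those of multi-class segmentation, it would be useful to know which graphs and ground truths still allow efficient recovery.

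\appendix

\section{Proof of Lemma~\ref{l:alg}}\label{a:alg}

By the correspondence between relations and operations~\cite{Geiger}, a relation is preserved by $\C$ if and only if it can be defined from level sets, lists and equalities by conjunction and projection. Neither forbidden relation forces two coordinates to be equal, so equalities can be removed by merging nodes. Hence $\Phi$ expresses one of them if and only if $\C$ preserves it.

Suppose~\eqref{eq:g} holds for all pairs. With $(a,b)=(1,0)$, the operation $g$ maps the tuples $111,100,010$ to $110$, so it does not preserve the Horn clause. With $(a,b)=(0,1)$ it maps $000,101,110$ to $100$, so it does not preserve the parity check. Thus $\Phi$ is lattice-like.

Conversely, restrict $\C$ to a pair of labels. By Post's classification~\cite{Post}, the resulting idempotent clone either is contained in one of the clones generated by $\wedge$, by $\vee$, or by $x\oplus y\oplus z$, or else contains the majority, $x\vee(y\wedge z)$, or $x\wedge(y\vee z)$. In the first three cases it preserves a forbidden relation under one of the two namings of the pair. In the last three, name the labels so that $(a,b)=(0,1)$. The majority and $x\vee(y\wedge z)$ satisfy~\eqref{eq:g}, and $x\wedge(y\vee z)$ generates $y\wedge z$, which does too.

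For part (a), note that on each pair a binary member of $\C$ is either commutative or a projection. The operation $q'(q(x,y),q(y,x))$ is commutative on every pair on which $q$ or $q'$ is. So some $q\in\C$ is commutative on every pair on which any binary member of $\C$ is. Put $x\cdot y=q(q(x,y),x)$. This equals $q$ on those pairs and is the first projection on the others. On one of the other pairs, every identification of two variables in $g$ is a projection, and~\eqref{eq:g} then forces $g$ to be the majority.

For part (b), consider $a\ne b$ without $a\to b$. Either $x\cdot y$ or a majority returns $a$ whenever at most one argument is $b$ and the rest are $a$. Choose such an operation for each of these ordered pairs, and let $M$ be their composition in a tree with one operation per level and distinct variables at the leaves. If a single leaf is $b$ and the rest are $a$, then at most one value on each level is $b$. It disappears at the level chosen for $(a,b)$. \qed

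\section{Proof of Lemma~\ref{l:clean}}\label{a:clean}

We follow the method of Barto and Kozik~\cite{BK}, with an objective chosen to retain the unknown ground truth. Latent nodes that are in no feature keep their lists and play no role.

{\bf The Relaxation:}
Consider the reported features, with weight $1/m$ each, and the unary constraints given by the lists $K_v$, with weight $1/N$ each. The total weight is 2, and $Y$ violates weight at most $2\xi$. Write $w_c$ for the weight of a constraint $c$ and $Y_c$ for the restriction of $Y$ to its nodes.

Our semidefinite program has a vector $x_{v,a}$ for each $a\in L_v$, and for each $c$ a distribution $\mu_c$ on the labelings $y$ of its nodes. We require $\langle x_{u,a},x_{v,b}\rangle=\mu_c(y_u=a,\,y_v=b)$ for all nodes $u,v$ of $c$, including $u=v$. We also require $\sum_cw_c\,\mu_c(\text{$c$ is violated})\le2\xi$. For a small constant $\tau_0$, we maximize the concave function
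\[
\sum_cw_c\sum_y\min\{\mu_c(y),\,2\tau_0\}.
\]
We ignore numerical errors, which can be made exponentially small and do not affect the estimates.

The point mass on $Y$ is feasible. Mix it with weight $2\tau_0$ into an optimal solution. Each minimum falls by at most $4\tau_0^2$, and the one for $Y_c$ rises by at least $\tau_0$ whenever $\mu_c(Y_c)<\tau_0$. By optimality, the constraints with $\mu_c(Y_c)<\tau_0$ have total weight at most $8k^r\tau_0$.

{\bf Discarding Constraints:}
Let $I$ be a large integer, put $\tau_{i+1}=\tau_i^4$, and choose $\tau$ uniformly from $\tau_0,\dots,\tau_{I-1}$. Let $A_v=\{a:\|x_{v,a}\|^2\ge\tau\}$, and call a tuple of $c$ \emph{heavy} if its mass is at least $\tau$. Discard $c$ if some tuple has mass in $[\tau^4,\tau)$ or some heavy tuple violates $c$. The expected weight discarded is at most $2k^r/I+2\xi/\tau_I$. In a remaining constraint the other tuples have total mass at most $k^r\tau^4\le\tau/2$. So the heavy tuples project exactly onto $A_v$ at each node.

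Until the end of the proof, take images using heavy tuples only. For $B\sse A_v$ write $x_B=\sum_{a\in B}x_{v,a}$. Suppose a step from $u$ to $v$ maps $B$ to $B'$. Call it \emph{tight} on $B$ if the reverse step maps $B'$ to $B$. In that case the events $y_u\in B$ and $y_v\in B'$ differ only on tuples that are not heavy, so
\[
\|x_B-x_{B'}\|^2\le k^r\tau^4\qquad\text{and}\qquad\big|\,\|x_B\|^2-\|x_{B'}\|^2\big|\le k^r\tau^4.
\]
Otherwise some heavy tuple has $y_u\notin B$ and $y_v\in B'$, and so $\|x_{B'}\|^2\ge\|x_B\|^2+\tau/2$.

Choose independent uniform shifts $s_0,s_1,\ldots\in[0,1]$ and standard Gaussian vectors $g_1,g_2,\dots$. Define the \emph{level} of $B$ as $\lfloor2\|x_B\|^2/\tau+s_0\rfloor$, and its \emph{hash} as the sequence $\lfloor\langle g_i,x_B\rangle+s_i\rfloor$ for $1\le i\le\lceil1/\tau\rceil$. A step that is not tight raises the level. Discard $c$ if one of its tight steps changes the level or the hash, or if two different subsets of the domain of one of its nodes have the same hash.

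One coordinate of the hash separates two vectors at distance $\Delta\le1$ with probability between $\Delta/2$ and $\Delta$. So a given tight step changes the level or the hash with probability $O(\tau)$. Different subsets of a domain are at distance between $\sqrt\tau$ and 1, so they have the same hash with probability at most $(1-\sqrt\tau/2)^{1/\tau}$. Each constraint involves a bounded number of these events. Hence the probability of discarding it tends to 0 with $\tau_0$.

Let $J$ consist of the remaining features, restricted to the domains $A_v$. If $c$ remains and $\mu_c(Y_c)\ge\tau_0$, then the corresponding feature or output is sound. Choose $\tau_0$, then $I$, then $\xi$ so that the other constraints have expected weight at most $\lambda^2$. Markov's inequality gives the stated bound.

{\bf Consistency:}
Let $P,Q$ be sequences of steps from $v$ to itself, and follow the images of $\{a\}$ along $PQPQ\cdots$. The level never falls and is bounded, so from some point on every step is tight. From then on the hash is constant. Hence the image is one fixed set $B$ after each further $P$ and after each further $Q$. By tightness, the reversals of $P$ and $Q$ also map $B$ to $B$. For large $j$, the set $B$ is the image of $\{a\}$ under $(PQ)^j$, so $a$ lies in the image of $B$ under the reversal of $(PQ)^j$. That image is $B$. Thus $a$ lies in the image of $\{a\}$ under $(PQ)^jP$ for all large $j$. The constraints of $J$ contain the heavy tuples, so $J$ is consistent. \qed

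\end{document}
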